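\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\title{GARMA-GARCH Models with an Unknown Link Function:\\ Identification and Estimation for Continuous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A GARMA-GARCH model starts from a link function $h$ and a family of conditional distributions, and imposes ARMA and GARCH equations on the conditional mean and variance of $h(y_t)$. We treat both the link and the family as unknown. Suppose that the link is an increasing map onto the real line, the conditional densities are positive and continuous, and the recursions are stable and invertible. Then the law of the series determines the link up to an affine map whenever the two equations together involve at least two lagged observations. For all other coefficients there is a counterexample. Neither independent errors nor a completeness condition is needed. For known orders, a nontrivial ARMA part, positive GARCH coefficients and more than four moments, we estimate the link and the coefficients consistently without using the family. Suppose further that the densities are bounded, and that the link has smoothness $\kappa>1$ and a positive derivative on a compact interval and lies in a given finite-dimensional space outside it. Then the link is estimated at the rate $T^{-\kappa/(2\kappa+1)}$, which matches a minimax lower bound. If $\kappa>3/2$, the coefficients have a $\sqrt T$-consistent, asymptotically normal estimator.
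\end{abstract}

\section{Introduction}

Data-based models for non-Gaussian time series specify the conditional distribution of $y_t$ and let its parameters follow recursions. A leading example is the generalized ARMA (GARMA) model of Benjamin, Rigby and Stasinopoulos (2003). In its martingalized version (M-GARMA; Zheng, Xiao and Chen, 2015), a transformed series $h(y_t)$ is an ARMA process with martingale difference errors. The GARMA-GARCH model of Zheng, Xiao and Chen (2022) adds a GARCH equation for the conditional variance of $h(y_t)$. Unlike in innovation-based models, the standardized errors are not independent, because their shape changes with the conditional mean and variance.

The user of this model must choose a distribution family and a y-link function $h$. Quasi-likelihood avoids the first choice but not the second. The link defines the series to which both equations apply, so every coefficient depends on it. Zheng, Xiao and Chen (2022, Remark 5) regard it as a key component of the model and leave it as an assumption. Two questions arise. Can the same series be a GARMA-GARCH process under two different links, with different coefficients? If not, can the link be learned from the data when the family is unknown?

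Estimated transformations go back to Box and Cox (1964) and Breiman and Friedman (1985), but the existing theory does not answer these questions. Horowitz (1996) and Chiappori, Komunjer and Kristensen (2015) identify an unknown transformation of the response through an independence assumption on the errors. Kloodt (2021) allows heteroskedasticity, with independent standardized errors. Florens and Sokullu (2017) use conditional means only, at the price of a completeness condition and an ill-posed inverse problem. Copula models (Chen and Fan, 2006; Pappert and Joe, 2026) leave the marginal transformation free but specify the dependence parametrically. Nonparametric GARCH models (Linton and Mammen, 2005; Deng, Shen and Chan, 2026) estimate functions of the lags and keep the response on a known scale.

In this paper we answer both questions for continuous data with positive conditional densities. Theorem~\ref{thm:id} gives a necessary and sufficient condition on the coefficients for the link to be identified whatever the family: the model must involve at least two lags. Theorem~\ref{thm:all} shows that, with a nontrivial ARMA part and positive GARCH coefficients, the two moment equations alone single out $h$ among all square integrable transformations. This leads to a consistent estimator under a moment condition (Theorem~\ref{thm:cons}). For smooth links with parametric tails and bounded densities, we obtain a rate for the link and asymptotic normality for the coefficients (Theorem~\ref{thm:rate}). Theorem~\ref{thm:lower} gives the matching lower bound.

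The argument uses the defining feature of the model: the past acts only through one linear form and one quadratic form in the lagged values of $h(y_t)$. Translations, reflections and rotations of the past that preserve both forms leave every one-step forecast unchanged. A second link would have to respect these symmetries, which forces it to be affine in $h$. Translations alone give the classical uniqueness of an additive index (Acz\'el, 1966). The reflections and rotations come from the GARCH equation.

Section 2 presents the model and the identification results, Section 3 treats estimation, and Section 4 concludes. All proofs are collected in the Appendix.

\section{The Model}

\subsection{GARMA-GARCH model with an unknown link}

Let $y_t$ take values in an open interval $\mathcal Y$, let $\F_t=\sigma(y_u:u\le t)$, and put $X_t=h(y_t)$. The model is
\begin{gather}
X_t\mid\F_{t-1}\sim f(\cdot\mid\mu_t,\sigma_t^2),\qquad \varepsilon_t=X_t-\mu_t,\label{eq:dist}\\
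\mu_t=\phi_0+\sum_{j=1}^p\phi_jX_{t-j}+\sum_{j=1}^q\delta_j\varepsilon_{t-j},\qquad
\sigma_t^2=\omega+\sum_{i=1}^r\alpha_i\varepsilon_{t-i}^2+\sum_{j=1}^s\beta_j\sigma_{t-j}^2,\label{eq:rec}
\end{gather}
where $f(\cdot\mid\mu,\sigma^2)$ is a density with mean $\mu$ and variance $\sigma^2$. This is the model of Zheng, Xiao and Chen (2022), with the time-varying parameter expressed through $(\mu_t,\sigma_t^2)$ and the fixed parameters absorbed in $f$.

Write $\phi(z)=1-\sum_{j\ge1}\phi_jz^j$, $\delta(z)=1+\sum\delta_jz^j$, $\alpha(z)=\sum\alpha_iz^i$ and $\beta(z)=1-\sum\beta_jz^j$. Define the sequences $\pi$ and $c$ and the number $w$ by
\[
a(z)=\frac{\phi(z)}{\delta(z)}=\sum_{j\ge0}a_jz^j=1-\sum_{j\ge1}\pi_jz^j,\qquad
\frac{\alpha(z)}{\beta(z)}=\sum_{j\ge1}c_jz^j,\qquad w=\frac{\omega}{\beta(1)}.
\]
A model is called \emph{regular} if it satisfies the following assumption.

\begin{assumption}\label{a1}
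(i) $h$ is an increasing homeomorphism of $\mathcal Y$ onto $\R$.
(ii) $f(x\mid\mu,\sigma^2)$ is positive and continuous on $\R^2\times[w,\infty)$.
(iii) $\phi(z)\delta(z)\ne0$ for $|z|\le1$, $\omega>0$, $\alpha_i,\beta_j\ge0$, and $\sum\alpha_i+\sum\beta_j<1$.
\end{assumption}

\begin{lemma}\label{lem:mix}
A regular model has a strictly stationary solution with $EX_t^2<\infty$, which is unique in law. The process $(y_t,\varepsilon_t,\sigma_t^2)$ is strongly mixing at a geometric rate.
\end{lemma}

We always work with this solution. After $X_t$ is centered, \eqref{eq:rec} becomes
\begin{equation}\label{eq:inf}
\mu_t=\sum_{j\ge1}\pi_jX_{t-j},\qquad \sigma_t^2=w+\sum_{j\ge1}c_j\varepsilon_{t-j}^2.
\end{equation}

\subsection{Some specific models}

The log-Gamma, logit-Beta and generalized hyperbolic skew Student-$t$ (GHSST) models of Zheng, Xiao and Chen (2022) satisfy Assumption~\ref{a1}(i) and (ii). Their densities $f$ are also bounded on $\R^2\times[w,\infty)$, as Section 3.2 will require. For the first two, $f$ is log-concave in $x$ and hence at most $1/\sigma$. The GHSST law is a normal mixture with variance $\varsigma^2/\chi^2_\nu$, so its density is at most a constant times $1/\varsigma$, and the scale $\varsigma$ increases with $\sigma$. An innovation-based ARMA-GARCH model for $h(y_t)$ satisfies (ii) whenever the innovation density is positive and continuous.

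\subsection{Identification}

Call the coefficients \emph{single-lag} if $c=0$ and $\pi$ has at most one nonzero term, or if $\pi=0$ and $c$ has at most one nonzero term. These are the i.i.d., homoskedastic AR(1) and ARCH(1) cases, with their seasonal versions. In all other cases $(\mu_t,\sigma_t^2)$ involves at least two lagged observations.

\begin{theorem}\label{thm:id}
(a) Suppose that $\{y_t\}$ follows a regular model with link $h$ whose coefficients are not single-lag. If it also follows a regular model with link $\tilde h$, of any orders and with any family, then $\tilde h$ is an affine function of $h$, $\tilde\pi=\pi$ and $\tilde c=c$.

(b) For all single-lag coefficients satisfying Assumption~\ref{a1}(iii), there is a regular model with these coefficients whose solution also follows a regular model with a link that is not affine in $h$.
\end{theorem}

An estimator that ignores the family can use only the moment equations. The next theorem therefore puts no distributional or monotonicity requirement on the competing transformation. Note that all $c_j$ are positive when $\alpha_1,\beta_1>0$.

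\begin{theorem}\label{thm:all}
Let $\{y_t\}$ follow a regular model with $\pi\ne0$ and all $c_j>0$. Let $g$ be a Borel function with $0<\Var\,g(y_t)<\infty$. Suppose that the conditional mean and variance of $g(y_t)$ given $\F_{t-1}$ obey recursions of the form \eqref{eq:rec}, of any orders, whose coefficients satisfy Assumption~\ref{a1}(iii) with $\tilde\pi\ne0$ and all $\tilde c_j>0$. Then $g$ is almost everywhere an affine function of $h$, $\tilde\pi=\pi$ and $\tilde c=c$.
\end{theorem}

\begin{rem}[\it Competing links]
Realized variance is variously modeled in levels, square roots and logarithms. If the logarithm follows a model as in Theorem~\ref{thm:all}, then no power of the series can obey ARMA and GARCH equations of that kind, however large the orders.
\end{rem}

\begin{rem}[\it Data-based and innovation-based models]
Consider a log-Gamma model with $\pi\ne0$ and $c\ne0$. The conditional skewness of $X_t$ varies with $\sigma_t^2$, so $\varepsilon_t/\sigma_t$ is not i.i.d. By Theorem~\ref{thm:id}, no change of link turns this process into a regular innovation-based model.
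\end{rem}

\section{Parameter Estimation}

We fix the affine scale by $EX_t=0$ and $EX_t^2=1$, so that $\phi_0=0$. Let $\vartheta$ collect the remaining $\phi_j$, $\delta_j$, $\alpha_i$ and $\beta_j$, and put $\theta=(\vartheta,\omega)$. The orders are known and the true value is $\theta_0$.

\begin{assumption}\label{a2}
(i) $r,s\ge1$, and $\theta_0$ is interior to a compact set $\Theta$. Every point of $\Theta$ satisfies Assumption~\ref{a1}(iii), with all $\alpha_i,\beta_j>0$ and $\phi(z)\not\equiv\delta(z)$.
(ii) At $\theta_0$, $\phi(z)$ and $\delta(z)$ are coprime, $\alpha(z)$ and $\beta(z)$ are coprime, and $(\phi_p,\delta_q)\ne(0,0)$ if $p,q\ge1$.
(iii) $E|X_t|^{4+\iota}<\infty$ for some $\iota>0$.
\end{assumption}

For a candidate $\gamma=(\theta,g)$ with $\|g\|^2:=Eg(y_t)^2<\infty$, define
\[
\varepsilon_t(\gamma)=\sum_{j\ge0}a_j(\theta)g(y_{t-j}),\qquad
\sigma_t^2(\gamma)=w(\theta)+\sum_{j\ge1}c_j(\theta)\varepsilon_{t-j}(\gamma)^2.
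\]
Following the idea of Bierens (1982), we use an exhaustive family of bounded instruments. Enumerate the monomials in $\tanh y_{t-1},\tanh y_{t-2},\ldots$, including the constant, so that the $l$th involves only the first $l$ lags. Let $Z_t\in\ell^2$ have $l$th coordinate equal to $2^{-l}$ times the $l$th monomial. For integrable $U$, we have $E(UZ_t)=0$ if and only if $E(U\mid\F_{t-1})=0$. Put
\[
\Psi^0(\gamma)=E\Big(\varepsilon_t(\gamma)Z_t,\ \{\varepsilon_t(\gamma)^2-\sigma_t^2(\gamma)\}Z_t,\ g(y_t)^2-1\Big).
\]
If $\Psi^0(\gamma)=0$, then $g(y_t)$ has mean zero and variance one and obeys the recursions with parameter $\theta$. Theorem~\ref{thm:all} and Assumption~\ref{a2}(ii) then give, for $\theta\in\Theta$,
\begin{equation}\label{eq:zero}
\Psi^0(\theta,g)=0\quad\Longleftrightarrow\quad\theta=\theta_0\ \text{ and }\ g=\pm h.
\end{equation}
The sample version $\hat\Psi^0$ averages over $t=1,\ldots,T$, with $g(y_t)$ and $\tanh y_t$ set to zero for $t\le0$.

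\subsection{Estimation with an unrestricted link}

Let $(\bar\theta,\bar h)$ minimize
\[
\|\hat\Psi^0(\theta,g)\|+\frac{\lambda_T}{T}\sum_{t=1}^Tg(y_t)^4
\]
over $\theta\in\Theta$ and all nondecreasing $g$. Only the values of $g$ at the data enter.

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{a1} and \ref{a2}, let $\lambda_T\to0$ and $\sqrt T\lambda_T\to\infty$. Then $\bar\theta\to\theta_0$ and $\sup_K|\bar h-h|\to0$ in probability, for every compact $K\subset\mathcal Y$.
\end{theorem}

\subsection{Rates and asymptotic normality}

To obtain rates we leave the link free on an arbitrary compact interval $I\subset\mathcal Y$ and model its tails parametrically.

\begin{assumption}\label{a3}
(i) $f$ is bounded.
(ii) On $I$, $h$ belongs to the H\"older class of order $\kappa>1$ and $h'>0$.
(iii) $h1_{\mathcal Y\setminus I}$ belongs to a known finite-dimensional space $\mathcal T$ of functions $u$ that vanish on $I$ and satisfy $E|u(y_t)|^{4+\iota}<\infty$.
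\end{assumption}

Let $\mathcal P_J$ consist of the functions that vanish off $I$ and are polynomials of degree less than $\kappa$ on each of $J$ equal subintervals. Let $b(y)$ be the vector of functions in a Lebesgue-orthonormal basis of $\mathcal P_J$, with $b(y_t)=0$ for $t\le0$. Put $\cH_J=\mathcal T\oplus\mathcal P_J$ and $\bar p=\max(p,q)$. We append the moments
\[
\hat\Psi^d(\gamma)=\frac1T\sum_{t=1}^T\varepsilon_t(\gamma)\,b(y_{t-d}),\qquad d=1,\ldots,\bar p,
\]
and write $\hat\Psi=(\hat\Psi^0,\ldots,\hat\Psi^{\bar p})$. The estimator $(\hat\theta,\hat h)$ minimizes $\|\hat\Psi\|^2$ over $\Theta\times\cH_J$, with the sign of $\hat h$ chosen so that $\sum_t\hat h(y_t)\tanh y_t\ge0$.

This is a sieve minimum distance estimator in the spirit of Ai and Chen (2003). The added moments form an integral equation of the second kind, because the unknown function appears among the lags as well as in the response. Linton and Mammen (2005) used equations of this type for ARCH($\infty$) models.

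\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{a1}--\ref{a3} hold.

(a) If $J\to\infty$ and $J^2/T\to0$, then
\[
|\hat\theta-\theta_0|+\|\hat h-h\|=O_p\big(\sqrt{J/T}+J^{-\kappa}\big).
\]
In particular, $J\asymp T^{1/(2\kappa+1)}$ gives $\|\hat h-h\|=O_p(T^{-\kappa/(2\kappa+1)})$.

(b) If $\kappa>3/2$, $J^3/T\to0$ and $T/J^{2\kappa}\to0$, then
\[
\sqrt T(\hat\vartheta-\vartheta_0)\Rightarrow N(0,\Sigma)
\]
with $\Sigma$ nonsingular. For every $u\in L^2(I)$, the vector $\sqrt T\big(\hat\theta-\theta_0,\int_Iu(\hat h-h)\,dy\big)$ has a centered normal limit.
\end{theorem}

\begin{rem}[\it Inference]
The influence function is given in \eqref{eq:infl}. By Lemma~\ref{lem:mix} and part (b), subsampling (Politis and Romano, 1994) gives asymptotically valid confidence intervals for the ARMA and GARCH coefficients in $\vartheta$. These intervals account for the estimation of the link.
\end{rem}

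\subsection{A lower bound}

With independent errors, an unknown transformation can be estimated at the parametric rate (Horowitz, 1996). In the data-based model this is impossible, even when $\theta_0$ is known and the family is nearly Gaussian.

Take $\mathcal Y=\R$, $I=[0,1]$, $\kappa>1$ and $\iota\in(0,1/2)$. Fix $\theta_0$ satisfying Assumption~\ref{a1}(iii) and the normalization above. Let $\mathcal M$ be the set of regular models with parameter $\theta_0$ that have two further properties. First, $h(y)-y$ vanishes off $I$ and has H\"older norm of order $\kappa$ at most $\iota$. Second, the ratio of the conditional density of $y_t$ to the $N(\mu_t,\sigma_t^2)$ density lies in $[1-\iota,1+\iota]$.

\begin{theorem}\label{thm:lower}
There is $C_0>0$ such that
\[
\liminf_{T\to\infty}\ \inf_{\check h}\ \sup_{\mathcal M}\ P\Big(\|\check h-h\|_{L^2(I)}\ge C_0T^{-\kappa/(2\kappa+1)}\Big)\ge\frac12,
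\]
where the infimum is over all estimators based on $y_1,\ldots,y_T$.
\end{theorem}

These models satisfy Assumption~\ref{a3} and the moment condition in Assumption~\ref{a2} if, for example, $\sum c_j\le1/3$ and $\iota$ is small. Indeed, $E(|\varepsilon_t|^5\mid\F_{t-1})\le K\sigma_t^5$ with $K^{2/5}<3$. Minkowski's inequality applied to \eqref{eq:inf}, started from zero, and Fatou's lemma then give $E|X_t|^5<\infty$.

\section{Concluding remarks}

Outside the single-lag cases, the link of a regular GARMA-GARCH model is determined by the law of the series, and so are the ARMA and GARCH filters. Under the conditions of Section 3, they can be estimated without choosing a distribution family.

Several questions remain open. Identification and consistency need no restriction on the tails of the link, but our rates do. GARCH processes typically have dependent extremes, and the compactness argument used for Theorem~\ref{thm:rate} does not extend to the whole line. We have not shown that the estimator is efficient, nor studied its finite sample behavior. Count data need a different argument, since the symmetries used here do not preserve a lattice.

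\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acz\'el, J. (1966). \emph{Lectures on Functional Equations and Their Applications}. Academic Press.

Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. \emph{Econometrica} 71, 1795--1843.

Benjamin, M. A., Rigby, R. A. and Stasinopoulos, D. M. (2003). Generalized autoregressive moving average models. \emph{J. Amer. Statist. Assoc.} 98, 214--223.

Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.

Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. \emph{J. Roy. Statist. Soc. B} 26, 211--252.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.} 80, 580--598.

Chen, X. and Fan, Y. (2006). Estimation of copula-based semiparametric time series models. \emph{J. Econometrics} 130, 307--335.

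Chiappori, P.-A., Komunjer, I. and Kristensen, D. (2015). Nonparametric identification and estimation of transformation models. \emph{J. Econometrics} 188, 22--39.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.

Deng, R., Shen, G. and Chan, N. H. (2026). Nonparametric GARCH: an iterated neural estimator. arXiv:2611.04157.

Florens, J.-P. and Sokullu, S. (2017). Nonparametric estimation of semiparametric transformation models. \emph{Econometric Theory} 33, 839--873.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. \emph{Progr. Probab.} 63, 109--117.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica} 64, 103--137.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.

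Kloodt, N. (2021). Identification in a fully nonparametric transformation model with heteroscedasticity. \emph{Statist. Probab. Lett.} 170, 109018.

Linton, O. and Mammen, E. (2005). Estimating semiparametric ARCH($\infty$) models by kernel smoothing methods. \emph{Econometrica} 73, 771--836.

Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

Pappert, S. and Joe, H. (2026). Copula-based time series for non-Gaussian and non-Markovian stationary processes. arXiv:2604.01500.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Zheng, T., Xiao, H. and Chen, R. (2015). Generalized ARMA models with martingale difference errors. \emph{J. Econometrics} 189, 492--506.

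Zheng, T., Xiao, H. and Chen, R. (2022). Generalized autoregressive moving average models with GARCH errors. \emph{J. Time Ser. Anal.} 43, 125--146. arXiv:2105.05532.
\par}

\appendix
\section{Appendix}

Throughout, $C<\infty$ and $\rho\in(0,1)$ denote constants that may change from line to line.

\subsection{Stationarity}

We use Harris' theorem in the form given by Hairer and Mattingly (2011). Suppose that a Markov kernel $P$ satisfies $P\mathcal V\le\mathcal V/2+K$ for some $\mathcal V\ge0$. Suppose also that the laws $P(x,\cdot)$ with $\mathcal V(x)\le R$ dominate a common nonzero measure, for some $R>4K$. Then $P$ has a unique invariant law. This law integrates $\mathcal V$, and its total variation distance from $P^n(x,\cdot)$ is at most $C\rho^n\{1+\mathcal V(x)\}$.

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Center $X_t$, let $L$ be the backshift operator, and put $k=\max(p,q,r,s,1)$. Let $W_t$ collect the latest $k$ values of $\xi_t=\phi(L)^{-1}\varepsilon_t$ and of $\zeta_t=\beta(L)^{-1}\varepsilon_t^2\ge0$. Then $\mu_t=\{\delta(L)-\phi(L)\}\xi_t$ and $\sigma_t^2=w+\alpha(L)\zeta_t$ are functions of $W_{t-1}$. It therefore suffices to study the Markov chain $W_t$.

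Let $\mathcal V$ be the sum of the $\zeta$-coordinates and the squared $\xi$-coordinates. The means $E(\zeta_t\mid W_0)$ obey a linear recursion with coefficients $\alpha_i+\beta_i$. Also $\varepsilon_t^2\le\zeta_t$, and the $\varepsilon_t$ are martingale differences. Hence $E\{\mathcal V(W_m)\mid W_0\}\le C\rho^m\mathcal V(W_0)+C$.

The minorization is a controllability argument (Meyn and Tweedie, 2009, Chapter 7). Uniformly over $\mathcal V(W_0)\le R$, the density of $(\varepsilon_1,\ldots,\varepsilon_m)$ is bounded below on $[-2,2]^m$, so we may take the errors to be uniform on this cube. Let $W'_t$ keep only the latest $\deg\phi$ values of $\xi$ and $\deg\beta$ values of $\zeta$. A long block of errors near zero brings $W'$ close to zero. After $n=\deg\phi+\deg\beta$ further errors, $W'$ is a linear image of this small vector plus a polynomial map $\R^n\to\R^n$ of those errors.

Consider the point whose first $\deg\phi$ coordinates are $0$ and whose others are $1$. There the Jacobian of this map is block triangular. Its diagonal blocks are nonsingular, since the two companion matrices are invertible and cyclic. By the inverse function theorem, the law of $W'$ dominates a fixed multiple of Lebesgue measure on a fixed ball. After $k$ more errors, $W$ is a function of this value of $W'$ and those errors. Harris' theorem thus applies to the $m$-step kernel for large $m$, and the lemma follows.
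\end{proof}

\subsection{Symmetries of the past}

Center $X_t$, fix $t$, and write $x_j=X_{t-j}$ and $(Ax)_j=\sum_{l\ge0}a_lx_{j+l}=\varepsilon_{t-j}$. Then
\[
\mu_t=\pi\cdot x,\qquad \sigma_t^2=w+B(x,x),\qquad
B(x,v)=\sum_{j\ge1}c_j(Ax)_j(Av)_j=\sum_{i,l}M_{il}x_iv_l.
\]
Given $(x_j)_{j>k}$, the law of $(x_1,\ldots,x_k)$ is equivalent to Lebesgue measure. An almost sure identity can therefore be read as an almost everywhere identity in finitely many coordinates, with the others frozen. The marginal density of $X_t$ is positive and lower semicontinuous, so integrable functions of $X_t$ are locally Lebesgue integrable.

Call a random variable \emph{indexed} if it is almost surely a Borel function of $(\mu_t,\sigma_t^2)$. By \eqref{eq:dist}, the conditional expectation given $\F_{t-1}$ of any integrable function of $(X_t,\mu_t)$ is indexed. An indexed variable is almost surely unchanged by any invertible affine change of finitely many coordinates that preserves $\mu_t$ and $\sigma_t^2$. Let $\cN$ be the space of finitely supported $v$ with $\pi\cdot v=0$. We use three such changes.
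\begin{itemize}
\item[(T)] If $v\in\cN$ and $B(v,v)=0$, we may translate $x$ along $v$.
\item[(R)] If $M_{ii}>0$, put $m_i=-\sum_{l\ne i}M_{il}x_l/M_{ii}$. Then $\sigma_t^2$ equals $M_{ii}(x_i-m_i)^2$ plus terms free of $x_i$. If also $\pi_i=0$, we may reflect $x_i$ to $2m_i-x_i$.
\item[(O)] If $u,v\in\cN$ are orthonormal for $B$, we may follow the flow of $V(x)=B(x,u)v-B(x,v)u$. It rotates each plane $x+\mathrm{span}(u,v)$ about the point where $\sigma_t^2$ is smallest.
\end{itemize}
Two elementary facts will also be needed.
\begin{itemize}
\item[(F1)] If $\pi\ne0$ and $M_{ii}>0$, then $M_{il}\ne0$ for some $l\ne i$. Consequently the law of $m_i$ is equivalent to Lebesgue measure.
\item[(F2)] Let $g_1,g_2$ be locally integrable. If $g_1(x)+g_2(x')$ is almost everywhere a function of $\lambda x+\lambda'x'$ with $\lambda\lambda'\ne0$, then $g_1$ and $g_2$ are affine.
\end{itemize}
If (F1) failed, we would have $M_{ii}X_{t-i}=\sum_{j\le i}c_ja_{i-j}\varepsilon_{t-j}$. Then $X_{t-i}$ would be uncorrelated with all earlier errors, forcing $\pi=0$. Fact (F2) is Pexider's equation. Differentiating along level lines gives $\lambda'g_1'(x)=\lambda g_2'(x')$ in the sense of distributions, so both derivatives are constant.

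\begin{lemma}\label{lem:add}
Let $\sum_jF_j(x_j)$ be indexed, with each $F_j$ locally integrable. Let $v\in\cN$ have $v_k\ne0$. Suppose that either $B(v,v)=0$, or $v$ lies in a plane in $\cN$ on which $B$ is positive definite. Then $F_k$ is almost everywhere a polynomial of degree at most two.
\end{lemma}

\begin{proof}
In the first case (T) gives $\sum_jv_jF_j'(x_j)=0$ in the sense of distributions, so $F_k'$ is constant.

In the second case choose a $B$-orthonormal basis $u,v$ of the plane with $u_k=0$ and $v_k\ne0$. By (O),
\begin{equation}\label{eq:flow}
\sum_jV_j(x)F_j'(x_j)=0 .
\end{equation}
The sum is finite and each $V_j$ is affine. The function $V_k(x)=v_kB(x,u)$ varies along $u$, so it depends on coordinates other than $x_k$. Hence there is a test function $\chi$ of the other unfrozen coordinates with $\int\chi=0$ and $\int\chi V_k=1$ for all $x_k$. Integrate \eqref{eq:flow} against $\chi$. The term $j=k$ gives $F_k'(x_k)$, and every other term gives an affine function of $x_k$.
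\end{proof}

In the next two proofs the competing transformation is centered and written as $g(X_t)$. Its conditional moments
\[
\tilde\mu_t=\sum_j\tilde\pi_jg(x_j),\qquad\tilde\sigma_t^2=\tilde w+\tilde B(g(x),g(x))
\]
are indexed. Here $g$ acts coordinatewise, and $\tilde m_i=-\sum_{l\ne i}\tilde M_{il}g(x_l)/\tilde M_{ii}$.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
(a) Now $g$ is an increasing homeomorphism of $\R$, and the two models play symmetric roles. If $\pi_i=0$, then (T) or (R) changes $x_i$ alone and preserves $\tilde\mu_t$, so $\tilde\pi_i=0$. By symmetry, $\pi$ and $\tilde\pi$ have the same support $S$.

Next, if $i\notin S$ and $M_{ii}>0$, then $\tilde M_{ii}>0$. Otherwise $(\tilde\mu_t,\tilde\sigma_t^2)$ would be free of $x_i$, and so would $\sigma_t^2$, which is a function of this pair. There are three cases.

\emph{Case 1: $|S|\ge3$, or $|S|=2$ and $c=0$.} The vectors of $\cN$ supported in $S$ include either a nonzero $v$ with $B(v,v)=0$ or a plane on which $B$ is positive definite. Lemma~\ref{lem:add}, applied to $\tilde\mu_t$, shows that $g$ is a polynomial of degree at most two. Being monotone on $\R$, it is affine.

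\emph{Case 2: $|S|\in\{1,2\}$ and $c\ne0$.} Let $d=\max S$, choose $j$ with $c_j>0$, and put $i=j+d$. Then $i\notin S$ and $M_{ii}\ge c_j\pi_d^2>0$. Applying (R) to $\tilde\sigma_t^2$ gives
\begin{equation}\label{eq:refl}
\{g(x_i)-\tilde m_i\}^2=\{g(2m_i-x_i)-\tilde m_i\}^2 .
\end{equation}
As $g$ is injective, $g(x_i)+g(2m_i-x_i)=2\tilde m_i$, which is free of $x_i$. By (F1), $g(x)+g(x')$ is a function of $x+x'$. By (F2), $g$ is affine.

\emph{Case 3: $S$ is empty and two of the $c_j$ are positive.} The corresponding $\tilde c_j$ are positive too. Lemma~\ref{lem:add}, applied to $\sum\tilde c_jg(x_j)^2$, shows that $g^2$ is a polynomial of degree at most two. It is nonnegative and has exactly one zero, so the increasing function $g$ is affine.

Once $g$ is affine, comparing coefficients in \eqref{eq:inf} gives $\tilde\pi=\pi$ and $\tilde c=c$.

(b) We specify the conditional laws at the attainable values of $(\mu_t,\sigma_t^2)$. Changes of location and scale extend them to a full family. If $\pi=c=0$, take i.i.d.\ normal variables and $g(x)=x+x^3$.

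Suppose that $\pi=0$ and $\sigma_t^2=w+c_dx^2$, where $x=X_{t-d}$ and $0<c_d<1$. Take the same $g$. Let $f_0$ and $f_1$ be positive, continuous, symmetric densities with variance one and finite sixth moments. Choose $f_0$ with sixth moment so close to one that $c_d^3\int z^6f_0<\tilde c_d$ for some $\tilde c_d<1$. If $\tilde w$ is large, and then the sixth moment of $f_1$ is large, we have for all $x$
\[
\int g(\sigma_tz)^2f_0(z)\,dz<\tilde w+\tilde c_d\,g(x)^2<\int g(\sigma_tz)^2f_1(z)\,dz .
\]
Draw $X_t/\sigma_t$ from the mixture of $f_0$ and $f_1$ that gives the middle value. The mixing weight is a continuous function of $x^2$, hence of either conditional variance. Both $X_t$ and $g(X_t)$ then follow regular ARCH models.

Suppose finally that $c=0$ and $\mu_t=\pi_dx$ with $0<|\pi_d|<1$. Let $u$ be a sine wave of amplitude one and period $\ell<2\sqrt w$. First draw $X_t$ modulo $\ell$ from the exponential family on the circle with statistics $(u,u^2)$, so that $u(X_t)$ has mean $\pi_du(x)$ and variance $(1-\pi_d^2)/2$. Then draw $X_t$ from the discrete Gaussian law on the resulting lattice with mean $\pi_dx$ and variance $w$. In both steps the prescribed moments are interior to the convex support of a regular exponential family. The natural parameters therefore exist and vary continuously, and the conditional density is positive and continuous. By construction, $X_t$ and $u(X_t)$ are conditionally uncorrelated. For small $\lambda>0$, the map $g(x)=x+\lambda u(x)$ is a diffeomorphism, and $g(X_t)$ has conditional mean $\pi_dg(x)$ and constant conditional variance.

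In each construction the two models describe the same Markov chain of order $d$. Its transition density is positive, so their stationary solutions coincide.
\end{proof}

From now on all $c_j$ are positive, so $B$ is positive definite on finitely supported vectors. Suppose that an indexed variable is a polynomial of degree at most $n$ in the coordinates. By (O), its homogeneous part of degree $n$ is rotation invariant on every plane in $\cN$. This gives a third fact.
\begin{itemize}
\item[(F3)] On $\cN$, this homogeneous part vanishes if $n=3$ and is a constant multiple of $B(v,v)^2$ if $n=4$.
\end{itemize}
Write $v^2$ for the vector $(v_j^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Suppose first that $\pi$ and $\tilde\pi$ are supported on the same single lag $d$, and put $i=2d$. Then $m_i=\lambda x_d+\lambda'x_{3d}$ and $\tilde m_i=\tilde\lambda g(x_d)+\tilde\lambda'g(x_{3d})$, with all four coefficients nonzero, and \eqref{eq:refl} holds. The centers of symmetry of $g$ form a null set. Otherwise, by Steinhaus' theorem, $g$ would have an interval of periods and be constant. When $m_i$ is not such a center, $g(x_i)\ne g(2m_i-x_i)$ on a set of positive measure, and \eqref{eq:refl} determines $\tilde m_i$ from $m_i$. By (F2), $g$ is affine.

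In every other case there are $k$ and $v\in\cN$ with $\tilde\pi_kv_k\ne0$. By Lemma~\ref{lem:add}, $g$ is a polynomial of degree at most two. Suppose that the degree is two. Since $E(X_t^2\mid\F_{t-1})=\mu_t^2+\sigma_t^2$, the quadratic terms of the mean equation give
\begin{equation}\label{eq:quad}
(\pi\cdot v)^2+B(v,v)=\tilde\pi\cdot v^2
\end{equation}
for all finitely supported $v$. Thus $M_{il}=-\pi_i\pi_l$ for $i\ne l$, and (F1) shows that no $\pi_i$ vanishes.

Now apply (F3) to $\tilde\sigma_t^2$ and use \eqref{eq:quad}. For some constant $\lambda$, the quartic $\tilde B(v^2,v^2)-\lambda(\tilde\pi\cdot v^2)^2$ vanishes on $\cN$. Restrict it to the first four coordinates. It is even in each of them, so it vanishes on the eight hyperplanes $\pi_1v_1\pm\pi_2v_2\pm\pi_3v_3\pm\pi_4v_4=0$. It is therefore identically zero. Then $\tilde B$ has rank at most one on $\R^4$, although it is positive definite.

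Hence $g$ is affine, and the coefficients agree as before.
\end{proof}

We also need the infinitesimal version of this result. Put $\gamma_0=(\theta_0,h)$.

\begin{lemma}\label{lem:lin}
Under Assumptions~\ref{a1} and \ref{a2}, the derivative of $\Psi^0$ at $\gamma_0$ is injective.
\end{lemma}

\begin{proof}
Let $(\dot\theta,\eta)$ be in its kernel, with $\eta$ written as a function of $X_t$. Dots denote derivatives in this direction. The first two blocks give
\begin{align}
E\{\eta(X_t)\mid\F_{t-1}\}&=\sum_j\{\pi_j\eta(x_j)+\dot\pi_jx_j\},\label{eq:l1}\\
2E\{\varepsilon_t\eta(X_t)\mid\F_{t-1}\}&=2B(x,\eta(x))+\dot w+\dot B(x,x).\label{eq:l2}
\end{align}
Both left sides are indexed. We show that $\eta$ is affine.

Suppose that some $\pi_i=0$, and write $x_i=m_i+\tau$. The right side of \eqref{eq:l2} equals $2M_{ii}\tau\,\eta(m_i+\tau)$ plus a polynomial of degree at most two in $\tau$. By (R) it is even in $\tau$. Hence $\eta(m_i+\tau)+\eta(m_i-\tau)$ is free of $\tau$, and (F1) and (F2) show that $\eta$ is affine.

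Suppose that no $\pi_i$ vanishes. By \eqref{eq:l1} and Lemma~\ref{lem:add}, $\eta$ is a polynomial of degree at most two. If the degree is two, \eqref{eq:l1} gives \eqref{eq:quad} with $\tilde\pi=\pi$. Then (F3), applied to \eqref{eq:l2}, gives $0=B(v,v^2)=\sum_j\pi_jv_j^3$ on $\cN$. This is false: on three coordinates, substituting $v_3=-(\pi_1v_1+\pi_2v_2)/\pi_3$ leaves a nonzero term in $v_1^2v_2$.

So $\eta$ is affine. Taking expectations in \eqref{eq:l1} gives $E\eta(X_t)=0$, and the third block gives $E\{X_t\eta(X_t)\}=0$. Thus $\eta=0$. Now \eqref{eq:l1} gives $\dot\pi=0$, and \eqref{eq:l2} gives $\dot w=0$ and $\dot c=0$. By Assumption~\ref{a2}(ii), $\dot\theta=0$.
\end{proof}

\subsection{Estimation}

We use two results on mixing. Let $U,U'$ be centered Hilbert space valued variables whose $\sigma$-fields have strong mixing coefficient $\bar\alpha$. Then, for $m>2$,
\begin{equation}\label{eq:cov}
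|E\langle U,U'\rangle|\le15\,\bar\alpha^{1-2/m}\,(E\|U\|^m)^{1/m}(E\|U'\|^m)^{1/m}
\end{equation}
(Dehling and Philipp, 1982). Also, a centered stationary sequence with geometric strong mixing and more than two moments satisfies the central limit theorem, possibly with variance zero (Ibragimov, 1962).

The coefficients $a_j(\theta)$ and $c_j(\theta)$, and their first two derivatives, are $O(\rho^j)$ uniformly on $\Theta$. At $\gamma_0$, the zero initial values change the $t$th summand of $\hat\Psi^0$ by $O(\rho^t)$ in mean. The first two blocks are martingale differences, and \eqref{eq:cov} applies to the third. Hence $\hat\Psi^0(\gamma_0)=O_p(T^{-1/2})$.

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Comparison with $\gamma_0$ gives
\[
\hat\Psi^0(\bar\theta,\bar h)=o_p(1),\qquad T^{-1}\sum_t\bar h(y_t)^4\le EX_t^4+o_p(1).
\]
Split $(0,1)$ into $T$ equal cells. On the $i$th cell let $\bar G$ equal the value of $\bar h$ at the $i$th order statistic. With probability tending to one, $\bar G$ lies in the set $\mathcal G$ of nondecreasing $G$ with $\int G^4\le EX_t^4+1$. This set is compact in $L^2(0,1)$, by Helly's theorem and uniform integrability.

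For $G\in L^2(0,1)$, let $\hat\Phi(\theta,G)$ be $\hat\Psi^0$ computed with $g(y_t)$ replaced by the average of $G$ over the cell given by the rank of $y_t$. By the Cauchy--Schwarz inequality, $\hat\Phi$ is Lipschitz on bounded sets, uniformly in $T$ and in the data. Let $F$ be the distribution function of $y_t$. For $G$ continuous on $[0,1]$, the ergodic and Glivenko--Cantelli theorems give $\hat\Phi(\theta,G)\to\Psi^0(\theta,G\circ F)$ almost surely. Such $G$ are dense, so the convergence is uniform on $\Theta\times\mathcal G$.

By \eqref{eq:zero}, the only zero of the continuous limit on this compact set is $(\theta_0,h\circ F^{-1})$. Hence $\bar\theta\to\theta_0$ and $\bar G\to h\circ F^{-1}$ in $L^2$, in probability. Since $\bar G$ is monotone and its limit is continuous, the convergence is locally uniform. Finally, $\bar h(y)$ lies between its values at the order statistics adjacent to $y$.
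\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
On $I$, the conditional density of $y_t$ is uniformly bounded, and the marginal density $f_y$ is bounded away from zero. Let $\cH=\mathcal T\oplus L^2(I)$, with norm $\|\cdot\|$. Define $\Psi^d(\gamma)\in L^2(I)$ by
\[
\langle\Psi^d(\gamma),u\rangle=E\{\varepsilon_t(\gamma)u(y_{t-d})\},\qquad u\in L^2(I),
\]
and put $\Psi=(\Psi^0,\ldots,\Psi^{\bar p})$. This map has bounded first and second derivatives on bounded sets. Let $D$ be its derivative at $\gamma_0$. Let $P_J$ project each $L^2(I)$ block orthogonally on $\mathcal P_J$ and fix the other blocks. Then $P_J$ tends strongly to the identity. Through the basis $b$, we regard $\hat\Psi$ as the sample version of $P_J\Psi$.

\emph{Step 1: compactness.} Suppose that $J_n\to\infty$, $\theta_n\to\theta$ in $\Theta$, and $g_n\in\cH_{J_n}$ tends weakly to $g$. We claim that if $P_{J_n}\Psi^d(\theta_n,g_n)$ converges in norm for $d=1,\ldots,\bar p$, then $g_n\to g$ in norm.

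Since $\phi\not\equiv\delta$, we have $a_d(\theta)\ne0$ for some $1\le d\le\bar p$. For $l\ne0$, the joint density of $(y_0,y_l)$ is bounded on $I^2$, so it is a Hilbert--Schmidt kernel there. As $\mathcal T$ has finite dimension,
\[
\Psi^d(\theta,g)=a_d(\theta)f_y\,g1_I+K_d(\theta)g,
\]
where $K_d(\theta)$ is compact and norm continuous in $\theta$. Thus $P_{J_n}(f_yg_n1_I)$ converges in norm, necessarily to its weak limit $f_yg1_I$. Since $g_n1_I\in\mathcal P_{J_n}$,
\[
\int_If_yg_n^2=\langle P_{J_n}(f_yg_n1_I),g_n1_I\rangle\to\int_If_yg^2 .
\]
The components in $\mathcal T$ converge as well. So $\|g_n\|\to\|g\|$, which proves the claim.

The claim has two consequences. First, by \eqref{eq:zero}, a bounded sequence $\gamma_n\in\Theta\times\cH_{J_n}$ with $P_{J_n}\Psi(\gamma_n)\to0$ approaches the set $\{(\theta_0,\pm h)\}$. Second, let $D_J$ be the restriction of $P_JD$ to the sieve directions $\R^{\dim\theta}\times\cH_J$. Then, for large $J$,
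\begin{equation}\label{eq:below}
\|D_J\Delta\|\ge\|\Delta\|/C\quad\text{for all sieve directions }\Delta .
\end{equation}
Otherwise there would be unit vectors $\Delta_n=(\dot\theta_n,\eta_n)$ with $D_{J_n}\Delta_n\to0$. Along a subsequence, $\dot\theta_n$ converges and $\eta_n$ converges weakly. For $d\ge1$, $\Psi^d$ is linear in $g$, so the claim shows that $\eta_n$ converges in norm. The limit of $\Delta_n$ is then a unit vector in the kernel of $D$, contrary to Lemma~\ref{lem:lin}.

\emph{Step 2: sampling error.} We show that, uniformly over $\theta\in\Theta$ and $g\in\cH_J$ with $\|g\|\le2$,
\begin{equation}\label{eq:unif}
\hat\Psi-P_J\Psi\ \text{ and its first two derivatives are }\ O_p(J/\sqrt T).
\end{equation}
Let $e(y)$ be the vector of functions in an orthonormal basis of $\cH_J$. Then $|b(y)|\le C\sqrt J$, and $|e(y_t)|$ has $L^{4+\iota}$ norm at most $C\sqrt J$.

Expand $\hat\Psi-P_J\Psi$ over the lags $i,j$ and the instrument index $l$. The coefficients, with their derivatives in $\theta$, are $O(\rho^{i+j+l})$. They multiply forms of degree at most two in $g$. The array of each form is a centered sample mean of $e(y_{t-i})b(y_{t-d})'$, or of a bounded monomial times $1$, $e(y_{t-i})$ or $e(y_{t-i})e(y_{t-j})'$.

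The Frobenius norm of each summand has $L^{2+\iota/2}$ norm at most $CJ$. The summand depends on at most $n=i+j+l+\bar p+1$ consecutive observations. By \eqref{eq:cov}, its centered mean has root mean square at most $CJ\sqrt{n/T}$. The initial values affect at most $n$ summands and obey the same bound. Summing over $i,j,l$ proves \eqref{eq:unif}. The same bound shows that the sample and population norms on $\cH_J$ agree up to a factor $1+o_p(1)$. In particular, the minimizer exists with probability tending to one.

\emph{Step 3: the rate.} Choose $h_J\in\cH_J$ equal to $h$ off $I$, with $\sup|h_J-h|\le CJ^{-\kappa}$. Put $\gamma_J=(\theta_0,h_J)$. The Cauchy--Schwarz inequality and the equivalence of norms give $\hat\Psi(\gamma_J)-\hat\Psi(\gamma_0)=O_p(J^{-\kappa})$. Accounting for the initial values,
\begin{equation}\label{eq:truth}
\hat\Psi(\gamma_J)=\frac1T\sum_{t=1}^T\Big(\varepsilon_tZ_t,\ (\varepsilon_t^2-\sigma_t^2)Z_t,\ X_t^2-1,\ \big(\varepsilon_tb(y_{t-d})\big)_d\Big)+O_p\big(J^{-\kappa}+\sqrt J/T\big),
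\end{equation}
where the summands are the stationary ones. The last block is a martingale difference with second moment $O(J)$. Hence $\hat\Psi(\gamma_J)=O_p(r_T)$, where $r_T=\sqrt{J/T}+J^{-\kappa}$.

The minimizer $\hat\gamma$ therefore satisfies $\hat\Psi(\hat\gamma)=O_p(r_T)$. The third block forces $\|\hat h\|\le2$ with probability tending to one. By \eqref{eq:unif}, Step 1 and the sign convention, $\hat\gamma\to\gamma_0$ in probability. Put $\Delta=\hat\gamma-\gamma_J$. Taylor's formula and \eqref{eq:unif} give
\begin{equation}\label{eq:taylor}
\hat\Psi(\hat\gamma)=\hat\Psi(\gamma_J)+D_J\Delta+O_p\big\{(J/\sqrt T+J^{-\kappa}+\|\Delta\|)\|\Delta\|\big\}.
\end{equation}
With \eqref{eq:below}, this yields $\|\Delta\|=O_p(r_T)$ and proves (a).

\emph{Step 4: linearization.} Under the conditions of (b), $J^{-\kappa}=o(T^{-1/2})$ and $r_TJ/\sqrt T=o(T^{-1/2})$. Let $\hat D$ be the derivative of $\hat\Psi$ at $\hat\gamma$. Then $\|\hat D-D_J\|=O_p(J/\sqrt T)$, and the first order condition is $\hat D^*\hat\Psi(\hat\gamma)=0$. Together with \eqref{eq:taylor}, this gives
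\[
\Delta=-(D_J^*D_J)^{-1}D_J^*\hat\Psi(\gamma_J)+o_p(T^{-1/2}).
\]
Fix $\ell\in\R^{\dim\theta}\times\cH$, and let $\Pi_J$ be the orthogonal projection on the sieve directions. Letting $J\to\infty$ in \eqref{eq:below} shows that $D$ is bounded below. We may thus define
\[
\ell^*=(D^*D)^{-1}\ell,\qquad v=D\ell^*,\qquad v^J=D_J(D_J^*D_J)^{-1}\Pi_J\ell .
\]
Both projections converge strongly, so $D_J^*D_J\Pi_J\ell^*-\Pi_J\ell\to0$. By \eqref{eq:below}, $v^J\to v$. Write $v=(v_1,v_2,v_3,(v_{4d})_d)$, following the blocks in \eqref{eq:truth}, and put
\begin{equation}\label{eq:infl}
\Lambda_t(v)=\varepsilon_t\Big\{\langle v_1,Z_t\rangle+\sum_dv_{4d}(y_{t-d})\Big\}+(\varepsilon_t^2-\sigma_t^2)\langle v_2,Z_t\rangle+v_3(X_t^2-1).
\end{equation}
Then $\sqrt T\langle\ell,\hat\gamma-\gamma_0\rangle=-T^{-1/2}\sum_t\Lambda_t(v^J)+o_p(1)$.

\emph{Step 5: the limit law.} We first show that, for all $v$ and $T$,
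\begin{equation}\label{eq:var}
\Var\Big\{T^{-1/2}\sum_{t=1}^T\Lambda_t(v)\Big\}\le C\|v\|^2 .
\end{equation}
The term in $v_3$ is covered by \eqref{eq:cov}. The others are martingale differences, and only those in $v_{4d}$ need an argument. We have $E(\varepsilon_t^2\mid\F_{t-d})\le C(1+\sum_{j\ge0}\rho^j\varepsilon_{t-d-j}^2)$. On $\{y_{t-d}\in I\}$ we also have $\varepsilon_{t-d}^2\le C(1+\mu_{t-d}^2)$, so there the bound is dominated by an integrable $\F_{t-d-1}$-measurable variable. The conditional density of $y_{t-d}$ is bounded on $I$. Hence $E\{\varepsilon_t^2v_{4d}(y_{t-d})^2\}\le C\|v\|^2$, which proves \eqref{eq:var}.

If $v_1,v_2$ are finitely supported and the $v_{4d}$ are bounded, the central limit theorem for mixing sequences applies to $\Lambda_t(v)$. Such $v$ are dense. Inequality \eqref{eq:var} extends the conclusion to all $v$ and allows $v^J$ to be replaced by $v$. The Cram\'er--Wold device gives the joint normal limit.

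It remains to show that $\Sigma$ is nonsingular. Let $\ell\ne0$ involve only $\vartheta$. The derivative $D$ maps the rescaling direction $(\dot\vartheta,\dot\omega,\eta)=(0,2\omega_0,h)$ to $(0,0,2,0)$. Since $D^*v=\ell$, it follows that $v_3=0$. So $\Lambda_t(v)$ is a martingale difference, and the limiting variance is $E\Lambda_t(v)^2$. If this were zero, both predictable factors in \eqref{eq:infl} would vanish, because $\varepsilon_t$ has a conditional density. Then $\langle v,\Psi(\gamma)\rangle=0$ for all $\gamma$, and so $\ell=D^*v=0$, a contradiction.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varphi$ be the standard normal density. Choose bounded continuous $\chi_1,\chi_2$ with $\int\chi_i\varphi=0$ and $\int z^j\chi_i\varphi=1_{\{i=j\}}$ for $j=1,2$. Let $h(y)=y+\eta(y)$, where $\eta$ is smooth, supported in $I$, has H\"older norm at most $\iota$, and satisfies $\sup|\eta|\le\tau$. Given $(\mu,\sigma^2)$, put $y=\mu+\sigma z$, where $z$ has density $\varphi(1+\lambda_1\chi_1+\lambda_2\chi_2)$.

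We require $h(y)$ to have mean $\mu$ and variance $\sigma^2$. This is a linear system for $(\lambda_1,\lambda_2)$. Its matrix is the identity plus $O(\tau)$ and its right side is $O(\tau)$, uniformly over $\mu$ and $\sigma^2\ge w$. For small $\tau$ the solution is continuous in $(\mu,\sigma^2)$ and is $O(\tau)$. We thus obtain a model in $\mathcal M$. Let $P_\eta$ be its law of $(y_1,\ldots,y_T)$.

Let $Q$ be the law of the Gaussian model with identity link, parameter $\theta_0$ and zero initial values. Denote its conditional mean and standard deviation by $\mu_t^0$ and $\sigma_t^0$, and put $d_t=|\mu_t-\mu_t^0|+|\sigma_t-\sigma_t^0|$. By \eqref{eq:inf} and the triangle inequality in a weighted $\ell^2$ space, $E_\eta d_t^2\le C(\tau^2+\rho^t)$.

Both standard deviations are at least $\sqrt w$. Hence the Kullback--Leibler divergence between the two normal laws is at most $Cd_t^2$. In their log density ratio, the coefficients of $z$ and $z^2$ are $O(d_t+d_t^2)$. The factor $1+\lambda_1\chi_1+\lambda_2\chi_2$ therefore adds at most $C\{\tau^2+\tau(d_t+d_t^2)\}$ to the divergence. Conditioning on $\F_0$, convexity and the chain rule give
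\[
\mathrm{KL}(P_\eta\,\|\,Q)\le C(T\tau^2+1).
\]

Let $K\ne0$ be a smooth bump supported in $(0,1)$, and let $J=\lceil T^{1/(2\kappa+1)}\rceil$. Consider
\[
\eta(y)=\tau_0J^{-\kappa}\sum_{i=0}^{J-1}n_iK(Jy-i),\qquad n_i\in\{0,1\}.
\]
For small $\tau_0$, all these functions give models in $\mathcal M$. By the Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9), for $J\ge8$ there are $n\ge2^{J/8}$ binary vectors that differ pairwise in at least $J/8$ places. The corresponding links are at least $\tau_0J^{-\kappa}/C$ apart in $L^2(I)$, and their divergences from $Q$ are at most $C(\tau_0^2J+1)$.

By Fano's inequality, any rule for choosing among them has maximal error probability at least
\[
1-\frac{\max_\eta\mathrm{KL}(P_\eta\,\|\,Q)+\log2}{\log n}.
\]
This exceeds $1/2$ for small $\tau_0$ and large $T$. Applying it to the rule that chooses the link nearest to $\check h$ completes the proof.
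\end{proof}

\end{document}
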